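# A short proof of the uniform rate in generalized regression estimation for continuous time functional processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maillot and Chesneau (2021) gave a uniform almost sure rate for the kernel estimator of a generalized regression function, based on a strongly mixing continuous time process with a functional regressor. We give a shorter proof, with the same rate and the same range of parameters. It needs no exponential inequality for dependent variables, since a Fourier argument of a few lines reduces the problem to independent ones. The original proof tacitly uses a lower bound on the mean kernel weight. We make this bound explicit, show that it is automatic for power bandwidths, and show that the theorem is false without it.

**Keywords:** continuous time process; functional regression; strong mixing; uniform convergence

**Classification:** 62G08, 62G20, 60F15

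## 1. Introduction

Kernel regression on a functional variable is a standard tool for prediction. Uniform rates for strongly mixing sequences were obtained by Ferraty and Vieu [5], see also [6]. Maillot and Chesneau [8, Theorem 3.1] passed to continuous time, allowing polynomial mixing and an unbounded response indexed by a real parameter.

We know of no other proof of their theorem. Chaouch and Laïb [3] treat ergodic processes by martingale methods, but under a Markov-type condition. The uniform result of Matsuoka and Torrent [9] concerns local linear estimation in discrete time under geometric mixing. For vector regressors, the standard proof combines truncation and covering with an exponential inequality for mixing sequences, see [7].

The proof in [8] discretizes the time, the regressor and the parameter in turn. This leaves five probabilities to estimate. The main one requires Rio's Fuk–Nagaev inequality [10] and a covariance lemma with three ranges of lags. We simplify the argument in two ways.

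- The Fuk–Nagaev inequality is removed. A sum of mixing blocks has nearly the same characteristic function as a sum of independent blocks, and integrating against one fixed function compares their tails. Apart from the Borel–Cantelli lemma, we then need only Davydov's covariance inequality and Bernstein's inequality for independent variables.
- The three discretizations are made at once. Their total error is dominated by a function with mean $O(1/T)$, which obeys the same tail bound as the main term. The two regularity cases of [8] need not be distinguished.

The ingredients are classical. Alternating blocks go back to Bernstein, and the estimate for characteristic functions to Volkonskii and Rozanov [12]. Berkes and Philipp [1] also use characteristic functions to pass to independent variables. Our smoothing function is de la Vallée Poussin's trapezoid. The discretization is the usual $L^1$ bracketing [11, Section 2.4], and the balance between block length and truncation level is the one behind Rio's inequality. Our contribution is to combine them into a short and complete proof.

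Section 2 gives the assumptions, including a necessary correction to the printed statement of [8]. Section 3 states the theorem. The examples of Section 4 justify the correction and are not needed for the proof, which is in Section 5. Section 6 is a summary.

## 2. Statistical framework and assumptions

**2.1 Statistical framework.** The process $(X_t,Y_t)_{t\ge0}$ is jointly measurable with values in $\mathcal H\times\mathbb R$, where $(\mathcal H,d)$ is a semi-metric vector space. All the pairs $(X_t,Y_t)$ have the same law, but stationarity is not assumed. Fix compact sets $\mathcal C\subset\mathcal H$ and $\mathcal S\subset\mathbb R$, and a Borel function $\Psi$ on $\mathcal S\times\mathbb R$. Given a kernel $K$ and a bandwidth $h_T$ decreasing to $0$, one estimates $r(x,y)=E(\Psi(y,Y_0)\mid X_0=x)$ by

$$\widehat r_T(x,y)=\frac{\int_0^T\Psi(y,Y_t)\Delta_{T,t}(x)\,dt}{\int_0^T\Delta_{T,t}(x)\,dt},\qquad \Delta_{T,t}(x)=K\big(d(x,X_t)/h_T\big).$$

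If the denominator vanishes, the estimator is $T^{-1}\int_0^T\Psi(y,Y_t)\,dt$.

We write $\mathcal B(x,h)$ for the closed ball and $G_t=\sup_{y\in\mathcal S}|\Psi(y,Y_t)|$. As usual, suprema are taken to be measurable. The notation $u\lesssim v$ means that $u$ is at most a nonrandom constant times $v$. The constant does not depend on times, on $(x,y)$, or on the function $f$ under consideration.

**2.2 Assumptions.** We keep the labels of [8]. All constants are positive, and all conditions hold uniformly in $x\in\mathcal C$, $y\in\mathcal S$, $h\in\,]0,c_1]$ and $s,t\ge0$. First,

$$|r(u,y)-r(v,y)|\le C\,d(u,v)^\eta\quad\text{for }u,v\in\mathcal B(x,c_1),\tag{1}$$

$$\text{for }0<\nu<1,\text{ at most }C_1\nu^{-d_1}\text{ balls of radius }\nu\text{ are needed to cover }\mathcal C,\tag{2}$$

$$0<\beta_1\varphi(h)\le P(X_0\in\mathcal B(x,h))\le\beta_2\varphi(h).\tag{3}$$

**(D.1)**

- (a) $E\big(|\Psi(y,Y_s)\Psi(y,Y_t)|\,\big|\,X_s,X_t\big)\le M_1$ on the event $\{X_s,X_t\in\mathcal B(x,c_1)\}$.
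- (b) For some $p\in\,]4,\infty]$, we have $\|G_0\|_p<\infty$ and $P(\sup_{n\le t<n+1}G_t>u)\le Qu^{-p}$ for all $n\in\mathbb N$ and $u>0$.
- (c) For some $\eta_1>1/2$ and all $u\le c_2$,
$$\Big\|\sup_{y'\in\mathcal S,\ |y'-y|\le u}|\Psi(y,Y_0)-\Psi(y',Y_0)|\Big\|_{p'}\le\gamma u^{\eta_1}.$$
Here either $p'>2$, or $p'=\eta_1=1$ and $\Psi$ is monotone in its first argument.
- (d) $P(X_s,X_t\in\mathcal B(x,h))\le\beta_3\varphi(h)^2$ when $|s-t|>\delta$.
- (e) The strong mixing coefficients of the process satisfy $\alpha(u)\le cu^{-a}$, with $a>\max\{3p/(p-4),\,p'/(p'-2)\}$.

**(K)** The kernel $K\ge0$ has support $[0,1]$ and a bounded derivative on $[0,\infty[$.

**(H)** The following hold for large $T$.

- (a) On each interval $[n,n+1[$, the bandwidth is continuous and differentiable, with $|h_T'/h_T|\lesssim1/T$. The function $T\varphi(h_T)/\ln T$ is increasing.
- (b) For some $\xi>1$ and $p_1>2/(2\eta_1-1)$,
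$$T\varphi(h_T)>(\ln T)^\xi\big(T^{d_1+p_1+2}h_T^{-d_1}\big)^{2(a+p)/((a+1)p)}.$$

When $p=\infty$, exponents are read as limits, and (D.1)(b) means that $\sup_tG_t$ is almost surely bounded by a constant.

Finally, set

$$\varepsilon_T=\sqrt{\frac{\ln T}{T\varphi(h_T)}},\qquad \kappa_T=\inf_{x\in\mathcal C}\frac{E\Delta_{T,0}(x)}{\varphi(h_T)}.$$

By (H)(b), $\varepsilon_T$ is bounded by a negative power of $T$. In the display preceding its formula (27), the paper [8] replaces the normalization $TE\Delta_{T,0}(x)$ by $T\varphi(h_T)$. That step uses the condition

**(N)** $\liminf_{T\to\infty}\kappa_T>0$.

Hypotheses ensuring (N) are standard, see [6, Chapter 4] and [9, H4], but none is listed in [8]. Section 4.1 shows that (N) usually follows from the listed hypotheses. Section 4.2 shows that it cannot simply be omitted.

## 3. Results

**Theorem 3.1.** *Assume* (1), (2), (3), (D.1), (H) *and* (K). *With the normalization* (N), *there is a constant $L$ such that*

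$$\limsup_{T\to\infty}\ \sup_{y\in\mathcal S}\ \sup_{x\in\mathcal C}\ \frac{|\widehat r_T(x,y)-r(x,y)|}{h_T^\eta+\sqrt{\ln T/(T\varphi(h_T))}}\le L\qquad\text{a.s.}\tag{4}$$

*Without* (N), *the same bound holds with denominator $h_T^\eta+\varepsilon_T/\kappa_T$, provided that $\varepsilon_T/\kappa_T\to0$.*

The first assertion is Theorem 3.1 of [8] with its tacit normalization written out. The rates for the conditional distribution function and the conditional quantiles are deduced from it in [8, Corollaries 3.1 and 3.2].

**Remark 3.1.** We use (D.1)(c) only with the $L^1$ norm. The alternative between $p'>2$ and monotonicity can therefore be dropped, and so can the restriction $a>p'/(p'-2)$.

## 4. Examples

**4.1 Usual bandwidths.** Suppose that $K>0$ on $[0,1[$. For $0<\theta\le1$, condition (3) gives

$$\kappa_T\ge\beta_1\,\frac{\varphi(\theta h_T)}{\varphi(h_T)}\,\min_{[0,\theta]}K.$$

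Thus (N) holds if $\varphi(h)\lesssim\varphi(h/2)$. For an arbitrary $\varphi$, take $\theta=h_{2T}/h_T$. By (H)(a), $\varphi(h_{2T})\ge\varphi(h_T)/2$. Hence (N) holds whenever $\limsup h_{2T}/h_T<1$, for instance when $h_T$ is proportional to $T^{-\rho}(\ln T)^\tau$ with $\rho>0$.

If $h_T$ is proportional to a negative power of $\ln T$ and $K(u)\gtrsim(1-u)^k$ on $[0,1]$, the same choice gives $\kappa_T\gtrsim(\ln T)^{-k}$. Then $\varepsilon_T/\kappa_T=o(h_T^\eta)$, and the second assertion of Theorem 3.1 gives (4). In all these cases, (4) holds without assuming (N).

**4.2 The normalization cannot be omitted.** Here and in Section 4.3, the process is constant on each $[i,i+1[$, the pairs $(X_i,Y_i)_{i\in\mathbb N}$ are i.i.d., and $Y_i$ is standard normal and independent of $X_i$. We take $\mathcal S=\{0\}$ and $\Psi(y,v)=v$, so that $r=0$. Choose

$$\eta=\eta_1=d_1=\delta=1,\qquad p'=4,\qquad p_1=3,\qquad \xi=2,\qquad a=p=99.$$

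Then (1) holds, and (D.1) holds as soon as (3) does. Condition (H)(b) holds as soon as $h_T\ge1/T$ and $T\varphi(h_T)\ge\sqrt T$.

Let $\mathcal H=\mathbb R$, $\mathcal C=\{0\}$ and $K(u)=(1-u)_+^2$. With $n_k=2^{2^k}$, define the strictly decreasing bandwidth

$$h_T=(1+1/T)/n_k\qquad\text{for }n_k\le T<n_{k+1}=n_k^2.$$

Let $X_i=h_{W_i}$, where $P(W_i\ge w)=(2/w)^{1/3}$ for $w\ge2$, and let $\varphi(h)=P(X_0\le h)$. Then $\varphi(h_T)=(2/T)^{1/3}$, and all the hypotheses except (N) are satisfied.

Take $T=n=n_k$ large. The weight $w_i=K(X_i/h_n)$ is at most $n^{-2}$ if $W_i<n^2$, and lies in $[1/2,1]$ otherwise. The number $\nu$ of indices $i<n$ of the second kind is binomial with mean $(2n)^{1/3}$. Given the $X_i$, and when $\nu\ge1$, the estimator is centered normal with variance

$$\frac{\sum w_i^2}{(\sum w_i)^2}\ge\frac{\nu}{4(\nu+1)^2}.$$

With probability tending to one, its conditional standard deviation is therefore $\gtrsim n^{-1/6}$. But $h_n+\varepsilon_n\lesssim n^{-1/3}\sqrt{\ln n}$. The ratio in (4) thus tends to infinity in probability along $(n_k)$, and its upper limit is almost surely infinite.

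**4.3 Kernels with a jump.** One could instead read (K) as requiring smoothness only on $[0,1]$, with $K>0$ on that closed interval. Then (N) is automatic, but the Lipschitz bound used in [8] is lost, and (4) can again fail.

Take $K=\mathbf 1_{[0,1]}$. Let $\mathcal H$ be the space of convergent sequences with the supremum norm, and let $\mathcal C=\prod_{j\ge1}\{0,2^{-j}\}$, which satisfies (2). Put $X_i=A_i+U_i(1,1,\dots)$, where $A_i$ is uniform on $\mathcal C$, and $U_i$ is independent of $A_i$ with $P(U_i=2^{-k})=2^{-k}$ for $k\ge1$. For $x\in\mathcal C$,

$$\max\{U_i,\ \|A_i-x\|/2\}\le\|X_i-x\|\le U_i+\|A_i-x\|.$$

So (3) holds with $\varphi(h)=h^2$, and (H) holds with $h_T=T^{-1/4}$.

Take $T=n=16^k$ and $h=h_n=2^{-k}$. Let $I$ be the set of $i<n$ with $U_i=h$, $\|A_i\|\le h$ and $Y_i>0$. Let $x^*\in\mathcal C$ be the coordinatewise maximum of the $A_i$, $i\in I$, or $0$ if $I$ is empty. Almost surely, each $A_i$ has a nonzero coordinate at which the other $n-1$ vanish. Hence, among the indices with $U_i\ge h$, exactly those of $I$ satisfy $X_i\in\mathcal B(x^*,h)$.

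Every observation in this ball has $U_i\le h$ and $\|A_i\|\le3h$. By Chebyshev's inequality, with probability tending to one, the ball contains $\lesssim\sqrt n$ observations and $\sum_{i\in I}Y_i\gtrsim\sqrt n$. The responses with $U_i<h$ play no part in the choice of $x^*$, so they contribute only $O_P(n^{1/4})$ to the numerator. Thus $\widehat r_n(x^*,0)\gtrsim1$ with probability tending to one, although $r=0$.

Remark 5.1 gives a condition under which our proof covers such kernels too.

## 5. Proofs

We use two classical inequalities.

*Davydov's inequality* [4, Section 1.2.2]. For real random variables $U,U'$ and $2<q\le\infty$,
$$|\mathrm{Cov}(U,U')|\le8\,\alpha(\sigma(U),\sigma(U'))^{1-2/q}\|U\|_q\|U'\|_q.$$

*Bernstein's inequality* [2, Chapter 2]. If $S$ is a sum of independent centered variables bounded by $\rho$ in absolute value, then for $\lambda>0$,
$$P(|S|>\lambda)\le2\exp\Big(-\frac{\lambda^2}{2\,\mathrm{Var}\,S+2\rho\lambda/3}\Big).$$

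After rescaling, we may suppose that $K\le1$, and that $\sup_tG_t\le1$ if $p=\infty$. For a measurable function $f$ on $\mathcal H\times\mathbb R$, write

$$f_t=f(X_t,Y_t),\qquad J_T(f)=\int_0^T(f_t-Ef_0)\,dt.$$

Put $\varphi_T=\varphi(h_T)$, $V_T=\sqrt{T\varphi_T\ln T}$ and $R_T=V_T/\ln T$. Both $R_T$ and $V_T$ increase, by (H)(a). Throughout, $n$ is a large integer. The block length, the truncation level and the order of the grid size will be

$$b_n=R_n^{p/(a+p)},\qquad m_n=R_n/b_n,\qquad N_n=n^{1/\eta_1}(n/h_n)^{d_1}.$$

In this notation, (H)(b) gives

$$b_n^{a+1}\ge n^{2+\theta}N_n,\qquad\text{where }\theta=p_1-1/\eta_1>0.\tag{5}$$

Since $\varphi_n\le1/\beta_1$, it follows that $1\le b_n\le R_n\le n$ and $N_n\le n^{a+1}$. We also have

$$\sup_{t<n+1}G_t\le m_n\ \text{ for all large }n\text{, a.s.},\qquad E\big(G_0\mathbf 1_{\{G_0>m_n\}}\big)\lesssim1/n.\tag{6}$$

This is trivial if $p=\infty$. Otherwise $m_n^p=b_n^a\ge n^{3/2}$, by (5) and $a>3$. As $m_n$ increases to infinity, the first claim follows from (D.1)(b) and the Borel–Cantelli lemma. The expectation is $\lesssim m_n^{1-p}\le n^{-9/8}$, which gives the second.

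The first lemma compares mixing sums with independent sums. The second applies it to finite families of functions.

**Lemma 5.1.** *Let $S=\zeta_1+\dots+\zeta_k$, where $\alpha(\sigma(\zeta_1,\dots,\zeta_{j-1}),\sigma(\zeta_j))\le\alpha_0$ for $2\le j\le k$. Let $S^*$ be a sum of independent variables with the same respective laws as the $\zeta_j$. Then, for $\lambda>0$,*
$$P(|S|\ge2\lambda)\le P(|S^*|>\lambda)+128\,k\alpha_0.$$

**Lemma 5.2.** *Assume* (3), (D.1) *and* (H), *and fix $B\ge1$. For each $n$, let $\mathcal F_n$ be a nonrandom set of $\lesssim N_n$ functions, each of which satisfies one of the following conditions:*

(i) *$|f_t|\le|\Psi(y,Y_t)|\mathbf 1_{\mathcal B(x,h_n)}(X_t)$ for some $(x,y)\in\mathcal C\times\mathcal S$ and all $t$;*

(ii) *$|f_t|\le BG_t$ for all $t$, and $E|f_0|\le B/n$.*

*Then, almost surely, $\max_{f\in\mathcal F_n}|J_n(f)|\lesssim V_n$ for all large $n$.*

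**Proof of Lemma 5.1.** By scaling, take $\lambda=1$. Davydov's inequality with $q=\infty$, applied to real and imaginary parts, gives

$$\big|Ee^{iu(\zeta_1+\dots+\zeta_j)}-Ee^{iu(\zeta_1+\dots+\zeta_{j-1})}\,Ee^{iu\zeta_j}\big|\le32\alpha_0.$$

By induction, $|Ee^{iuS}-Ee^{iuS^*}|\le32k\alpha_0$ for every real $u$. The trapezoid $\tau=\mathbf 1_{[-3/2,3/2]}*\mathbf 1_{[-1/2,1/2]}$ satisfies $\mathbf 1_{[-1,1]}\le\tau\le\mathbf 1_{]-2,2[}$ and

$$\tau(z)=\int_{\mathbb R}e^{iuz}w(u)\,du,\qquad w(u)=\frac{2\sin(3u/2)\sin(u/2)}{\pi u^2}.$$

Since $|w(u)|\le\min(1,u^{-2})$, we have $\int|w|\le4$. Therefore

$$P(|S|\ge2)\le1-E\tau(S)\le1-E\tau(S^*)+128k\alpha_0\le P(|S^*|>1)+128k\alpha_0.\qquad\square$$

**Proof of Lemma 5.2.** Replacing $f_t$ by $f_t\mathbf 1_{\{G_t\le m_n\}}$ preserves (i) and (ii). By (6), almost surely for large $n$, it changes every $J_n(f)$ by $\lesssim1$. So we may suppose that $|f_t|\le Bm_n$.

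Cut $[0,n]$ into $\lesssim n/b_n$ consecutive intervals $I_j$ of length $b_n$, the last one possibly shorter. Set $\zeta_j=\int_{I_j}(f_t-Ef_0)\,dt$. Then $|\zeta_j|\le2BR_n$, and we claim that

$$\mathrm{Var}\,\zeta_j\lesssim\varphi_n|I_j|.\tag{7}$$

In case (ii), $\mathrm{Var}\,\zeta_j\le E\big(\int_{I_j}|f_t|\,dt\big)^2\le BR_n\cdot B|I_j|/n$. This gives (7) because $R_n\le R_n^2\le n\varphi_n$.

In case (i), condition (D.1)(a) gives $E|f_sf_t|\le M_1P(X_s,X_t\in\mathcal B(x,h_n))$. The Cauchy–Schwarz inequality and (3) then give $E|f_0|\lesssim\varphi_n$. So $|\mathrm{Cov}(f_s,f_t)|\lesssim\varphi_n$ for all $s,t$. For $|s-t|>\delta$, we use (D.1)(d) and Davydov's inequality with $q=2a/(a-3)$, which lies in $]2,p[$ by (D.1)(e). They yield

$$|\mathrm{Cov}(f_s,f_t)|\lesssim\min\{\varphi_n^2,\ |s-t|^{-3}\}\le\varphi_n|s-t|^{-3/2}.$$

Integrating over $I_j^2$ proves (7).

Blocks of the same parity are at least $b_n$ apart. Apply Lemma 5.1 and then Bernstein's inequality, with $\lambda=AV_n$, to the odd blocks and to the even blocks. Since $R_nV_n=n\varphi_n$ and $V_n^2=n\varphi_n\ln n$, we obtain

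$$P(|J_n(f)|\ge4AV_n)\lesssim n^{-c_0A^2/(1+A)}+n\,b_n^{-a-1},$$

with $c_0>0$ independent of $A$. Choose $A$ so that $c_0A^2/(1+A)\ge a+3$. By (5) and $N_n\le n^{a+1}$, the sum of these probabilities over $\mathcal F_n$ is $\lesssim n^{-2}+n^{-1-\theta}$. The Borel–Cantelli lemma completes the proof. $\square$

**Proof of Theorem 3.1.** By (2), there is a grid of $\lesssim N_n$ points of $\mathcal C\times\mathcal S$ such that every $(x,y)\in\mathcal C\times\mathcal S$ has a grid point $(x',y')$ with

$$d(x,x')\le h_n/n,\qquad|y-y'|\le n^{-1/\eta_1}.$$

Let $T\in[n,n+1[$. For a constant $B_0$,

$$|\Delta_{T,t}(x)-\Delta_{n,t}(x')|\le B_0/n.\tag{8}$$

Indeed, both weights vanish if $d(x',X_t)>2h_n$. Otherwise the two arguments of the Lipschitz function $K$ differ by $\lesssim1/n$, because $h_n/h_T=1+O(1/n)$ by (H)(a).

Set $f_t=\Psi(y,Y_t)\Delta_{T,t}(x)$ and $f_t'=\Psi(y',Y_t)\Delta_{n,t}(x')$. Then

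$$|f_t-f'_t|\le g_t:=\frac{B_0G_t}{n}+\sup_{z\in\mathcal S,\ |z-y'|\le n^{-1/\eta_1}}|\Psi(z,Y_t)-\Psi(y',Y_t)|.$$

The functions $f'$ and $g$ depend only on $n$ and the grid point. The first satisfies condition (i) of Lemma 5.2. The second satisfies (ii), by (D.1)(c). Almost surely, for large $n$ and simultaneously for all $T\in[n,n+1[$, $x$ and $y$, Lemma 5.2 and (6) therefore give

$$|J_T(f)|\le|J_n(f')|+|J_n(g)|+2nEg_0+(m_n+EG_0)\lesssim V_n\le V_T.\tag{9}$$

Here the term in parentheses bounds the integral over $[n,T]$. The function $\Psi\equiv1$ also satisfies (D.1), so (9) holds as well for $\Delta_t=\Delta_{T,t}(x)$ in place of $f_t$.

It remains to form the ratio. Let $\mu=E\Delta_0$, so that $V_T/(T\mu)\le\varepsilon_T/\kappa_T\to0$. Almost surely for large $T$, and for all $x$, the denominator $D=T\mu+J_T(\Delta)$ of the estimator is then at least $T\mu/2>0$. Moreover,

$$D\,\big(\widehat r_T(x,y)-r(x,y)\big)=J_T(f)-r(x,y)J_T(\Delta)+T\,E\big[(r(X_0,y)-r(x,y))\Delta_0\big].$$

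By (1), the last term is at most $CT\mu h_T^\eta$ in absolute value. Also, (D.1)(a) gives $|r(X_0,y)|\le\sqrt{M_1}$ almost surely on $\{X_0\in\mathcal B(x,c_1)\}$. This event has positive probability, so (1) gives $|r(x,y)|\le\sqrt{M_1}+Cc_1^\eta$. Dividing by $D$ and using (9), we conclude that, almost surely for large $T$,

$$\sup_{y\in\mathcal S}\sup_{x\in\mathcal C}|\widehat r_T(x,y)-r(x,y)|\lesssim h_T^\eta+\varepsilon_T/\kappa_T.$$

This is the second assertion. Under (N) we have $\varepsilon_T/\kappa_T\lesssim\varepsilon_T\to0$, and (4) follows. $\square$

**Remark 5.1.** For the kernels of Section 4.3, the bound (4) holds if $P(|d(x,X_0)-h|\le uh)\lesssim u$ for all small $h,u>0$ and all $x\in\mathcal C$. Indeed, for $B_0$ large enough, (8) remains true outside the event $\Gamma_t=\{|d(x',X_t)-h_n|\le B_0h_n/n\}$. Add $|\Psi(y',Y_t)|\mathbf 1_{\Gamma_t}$ to $g_t$. By (D.1)(a), this term has mean at most $\sqrt{M_1}\,P(\Gamma_0)\lesssim1/n$, and the rest of the proof is unchanged.

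## 6. Summary

The uniform rate of [8] follows from one comparison with independent blocks, one variance estimate and one discretization. No condition on the moments, the mixing rate or the bandwidth is strengthened, and the regularity required in $y$ is weakened. The normalization (N), implicit in the original proof, is automatic for power bandwidths when $K>0$ on $[0,1[$, but cannot be omitted in general.
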